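\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,hyperref}
\usepackage[noend,ruled,linesnumbered]{algorithm2e}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Privacy Cost of Uploading the Loss in Every Round of Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Privacy Cost of Uploading the Loss in Every Round}
\institute{}
\maketitle

\begin{abstract}
Fairness-aware federated learning asks each client to report its loss in every
round. In FedFDP, the privacy budget spent on these reports grows linearly with
the number of rounds $T$. We ask how fast it has to grow. Suppose that the losses
are smooth and that the models come from gradient descent on a convex objective,
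with constant step size and bounded accumulated noise. We prove that a client
with $n$ records and zero-concentrated privacy budget $\rho$ can report all its
losses with per-round error $O((\log T)^{1/4}/(n\sqrt\rho))$, in any dimension,
and that this rate is optimal. Thus $T$ uploads cost as much as
$\Theta(\sqrt{\log T})$ independent ones. The factor is
$\Theta(\sqrt{\log\min\{T,\kappa\}})$ for condition number $\kappa$, and
$\Theta(\sqrt T)$ for non-convex objectives. If the reports steer the training,
as they do in fair learning, the convex error bound still holds, uniformly over
rounds, up to a factor $\sqrt{\log\log T}$.
\end{abstract}

\section{Introduction}

In federated learning (FL)~\cite{fedavg}, a model that is good on average may
serve some clients badly. Methods that correct this, such as q-FFL~\cite{qffl},
give more weight to clients with a high loss. The server therefore needs the
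clients' losses as well as their gradients.

Ling et al.~\cite{fedfdp} penalize the variance of the client losses in their
algorithm FedFair, and add differential privacy (DP) to obtain FedFDP. They single
out the budget consumed by loss uploads as one of their two main obstacles, and
address it with an adaptive clipping bound. Each upload still receives fresh
noise, so the cost remains proportional to $T$~\cite[Sect.~6.2]{fedfdp}. This
leaves a basic question: \emph{how much privacy does it take to upload the loss
in every round?}

For $T$ unrelated models in high dimension, linear growth is unavoidable. The
models of a training run are related, but two difficulties arise in exploiting
this. First, privacy noise makes the training path rough. Its length can be of
order $\sqrt T$ even when the total noise is bounded, so charging by distance
travelled still has polynomial cost. Second, reducing the cost means reusing
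noise across rounds. In fair learning the uploads influence later models, which
can then become correlated with that noise.

We handle the first difficulty with a tree of Taylor expansions that is grown
along the path. For the second, we keep a separate hidden gradient for each scale
and mask every use of it. Table~\ref{tab:main} shows the resulting costs.

\begin{table}[t]
\centering
\caption{Budget needed to upload all losses with a given per-round error, as a
multiple $\Lambda$ of the budget for one upload (unit step sizes). With feedback,
or for the maximum error over rounds, our upper bounds are
$O(\Lambda\log 2\Lambda)$.}
\label{tab:main}
\begin{tabular}{l@{\quad}c@{\quad}c}
\toprule
Training objective & Fresh noise & Optimal (this paper)\\
\midrule
Smooth & $T$ & $\Theta(\sqrt T)$\\
Smooth and convex & $T$ & $\Theta(\sqrt{\log T})$\\
Condition number $\kappa$ & $T$ & $\Theta(\sqrt{\log\min\{T,\kappa\}})$\\
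\bottomrule
\end{tabular}
\end{table}

The paper makes three contributions.
\begin{enumerate}
\item We give an online mechanism, DP-LossTree, that attains the upper bounds of
Table~\ref{tab:main} with no dependence on the dimension. It is private for every
sequence of models, including one chosen by a malicious server.
\item We prove matching lower bounds for all mechanisms. In the convex case they
hold for every step-size schedule that we allow. They rest on a smooth convex
function whose descent path visits $\Omega(\sqrt{\log T})$ mutually distant
points.
\item We show that the mechanism stays accurate when the uploads drive training.
As a result, a private version of FedFair can publish its fairness metric in
every round at the same cost.
\end{enumerate}

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:tree} builds the
tree and Section~\ref{sec:dp} adds the noise. Section~\ref{sec:opt} states the
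optimal rates, and Section~\ref{sec:privacy} proves privacy.
Sections~\ref{sec:limits} and~\ref{sec:conclusion} give limitations and
conclusions. The remaining proofs are in Appendix~\ref{sec:appendix}, and earlier
work is discussed in Appendix~\ref{sec:related}.

\section{Problem Formulation}\label{sec:problem}

We want a way of uploading losses that meets three goals.
\begin{itemize}
\item \textbf{Goal 1 (Privacy):} all uploads of a client share one budget.
\item \textbf{Goal 2 (Accuracy):} each upload is close to the current loss.
\item \textbf{Goal 3 (Feedback):} accuracy persists if training uses the uploads.
\end{itemize}
Throughout, $c$ and $C$ are positive absolute constants that may change from line
to line.

\subsection{Loss Uploads in Fair FL}

Let $\W$ be the closed Euclidean unit ball of $\mathbb R^d$, and let $\Pi$ be the
projection onto it. Call $g:\W\to\mathbb R$ \emph{regular} if $|g|\le1$,
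$\|\nabla g\|\le1$, and $\nabla g$ is $1$-Lipschitz. Each of $N$ clients holds $n$
records. For weights $p_i\ge0$ that sum to one, put
\[
F_i(w)=\frac1n\sum_{j=1}^n f(w,\xi_{ij}),\qquad F=\sum_ip_iF_i,\qquad
\Psi=\sum_ip_i(F_i-F)^2 .
\]
The function $\Psi$ is the fairness metric of~\cite{fedfdp}.

\begin{assumption}\label{as:loss}
The function $f(\cdot,\xi)$ is regular for every record $\xi$.
\end{assumption}

The server broadcasts models $w_0,\dots,w_T\in\W$. After receiving $w_t$, the
\emph{uploader} of client $i$ returns a number $\tilde F_{i,t}$. We fix $i$ and
write $\err_t=|\tilde F_{i,t}-F_i(w_t)|$. FedFDP evaluates a minibatch at the
locally updated model; we take $F_i(w_t)$ as the target because it is the
quantity that enters $\Psi(w_t)$.

The datasets are fixed, and expectations are over the randomness of the
algorithms. A model may depend on the datasets, on earlier uploads, and on
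randomness independent of the uploader's. The run has \emph{no feedback} if the
models do not depend on the uploads.

\begin{assumption}\label{as:run}
For a regular function $H$, which may depend on the data, and deterministic steps
$1\ge\eta_0\ge\dots\ge\eta_{T-1}>0$,
\[
w_{t+1}=\Pi\big(w_t-\eta_t(\nabla H(w_t)+\zeta_t+b_t)\big).
\]
Here $w_t$ and $b_t$ are adapted to a filtration $(\mathcal F_t)$, and
$\E[\zeta_t\mid\mathcal F_t]=0$.
\end{assumption}

The term $\zeta_t$ covers sampling and privacy noise, and $b_t$ covers bias. Set
\[
S=\sum_t\eta_t,\qquad V=\E\sum_t\eta_t^2\|\zeta_t\|^2,\qquad
B=\E\sum_t\eta_t\|b_t\| .
\]
The usual bound on the optimization error for convex $H$ is $O((1+V+B)/S)$. So
$V+B=O(1)$ is the regime in which noise and bias do not dominate training. Define
\begin{equation}\label{eq:Lambda}
\Lambda=\begin{cases}
\sqrt{1+\log(1+\min\{S,\kappa\})}&\text{if $H$ is $\kappa^{-1}$-strongly convex,
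$1\le\kappa\le\infty$},\\
\sqrt T&\text{if $H$ is not assumed convex}.
\end{cases}
\end{equation}
The value $\kappa=\infty$ means that $H$ is merely convex.

\subsection{DP Guarantee in FL}

\begin{definition}[zCDP~\cite{zcdp}]
A mechanism is $\rho$-zCDP if, whenever one record is replaced, the R\'enyi
divergence of order $\alpha$ between its output laws is at most $\rho\alpha$ for
all $\alpha>1$. An uploader is $\rho$-zCDP if this holds for its transcript under
every rule that chooses the models from the earlier uploads.
\end{definition}

In the notation of~\cite{fedfdp}, this says $R^i_{loss}(\alpha)\le\rho\alpha$. It
implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP~\cite{zcdp}. One Gaussian
upload has error of order $1/(n\sqrt\rho)$. Fresh noise in every round gives
error of order $\sqrt T/(n\sqrt\rho)$.

\section{LossTree: Equipping the Training Path with Anchors}\label{sec:tree}

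Let $r_k=2^{1-k}$, and let $K\ge1$ be the least integer with
$r_K\le1/(n\sqrt\rho)$. The client grows a sequence of trees with levels
$0,\dots,K$. Each node has an \emph{anchor} in $\W$ and at most $12$ children. At
any time one root-to-leaf path $\nu_0,\dots,\nu_K$ is active, with anchors
$a_0,\dots,a_K$. Algorithm~\ref{alg:tree} updates this path using only the public
models.

\begin{algorithm}[t]
\caption{LossTree, round $t$}\label{alg:tree}
\eIf{$t=0$}{$k\leftarrow0$\;}{
\lIf{$\|w_t-a_k\|\le r_k$ for all $k$}{keep the active path and \Return}
$k\leftarrow$ the least level with $\|w_t-a_k\|>r_k$\;\label{ln:exit}
\lWhile{$k\ge1$ and $\nu_{k-1}$ has $12$ children}{$k\leftarrow k-1$}
}
\For{$j=k,\dots,K$}{
let $\nu_j$ be a new node with anchor $a_j=w_t$: the root of a new tree if $j=0$,
and a child of $\nu_{j-1}$ otherwise\;}
\end{algorithm}

Since $r_0$ is the diameter of $\W$, line~\ref{ln:exit} always selects $k\ge1$. By
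construction, $\|w_t-a_K\|\le r_K$ after round $t$. Also, the anchor of a
level-$k$ node is within $r_{k-1}$ of the anchor of its parent.

Let $M$ be the total number of trees. Let $J(r)$ be the largest number of pairs
$s_1<t_1\le s_2<t_2\le\cdots$ with $\|w_{t_l}-w_{s_l}\|>r$ for every $l$.

\begin{lemma}\label{lem:count}
$M\le1+\sum_{k=1}^K12^{-k}J(r_k)$.
\end{lemma}
\begin{proof}
Let $e$ be the index of the current tree, and let $c_k\in\{0,\dots,11\}$ count the
older siblings of $\nu_k$. The base-$12$ number $e+\sum_{k\ge1}c_k12^{-k}$ starts
at $1$. If line~\ref{ln:exit} selects $k$, the round erases the digits after
position $k$ and adds $12^{-k}$, with carries. In such a round the model is more
than $r_k$ away from its position when the active level-$k$ node was created, and
that node is then replaced. So there are at most $J(r_k)$ such rounds. \qed
\end{proof}

The branching number $12$ is chosen between $2^3$ and $2^4$. We will show that
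$\E J(r)$ grows at most like $r^{-3}$, so the sum above converges. Squared Taylor
remainders scale like $r^4$, so the privacy costs will also be summable.

\section{DP-LossTree: Adding Differential Privacy}\label{sec:dp}

\subsection{Noisy Taylor Expansions}

The mechanism takes a parameter $M_0\ge1$, which is a guess for $M$. For tree
$e=1,2,\dots$, set $\theta=0.97$ and
\begin{equation}\label{eq:param}
\begin{gathered}
\rho_e=\frac{\rho\sqrt{M_0}}{2(M_0+e)^{3/2}},\qquad
u_e=\frac1{n\sqrt{\rho_e}}=\frac{\sqrt{2M_0}}{n\sqrt\rho}
\Big(1+\frac e{M_0}\Big)^{3/4},\\
\tau_k=100\,u_e\theta^k,\qquad \sigma_{kl}=100\,u_e3^{k/2}\theta^{-l}.
\end{gathered}
\end{equation}
A level-$k$ node $\nu$ stores a noisy loss $Y_\nu$. It also stores one noisy
gradient $G_\nu^{l}$ for each finer level $l=k+1,\dots,K$. Let
$z_\nu\sim\mathcal N(0,1)$ and $Z_\nu^l\sim\mathcal N(0,I_d)$ all be independent.
A root with anchor $w$ stores
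\begin{equation}\label{eq:root}
Y_\nu=\big[F_i(w)+\tau_0z_\nu\big],\qquad
G_\nu^l=\big[\nabla F_i(w)+\sigma_{0l}Z_\nu^l\big].
\end{equation}
Now let $\nu$ have level $k\ge1$ and anchor $w$. Let its parent $\pi$ have anchor
$a$, and put $v_\nu=w-a$. Then $\nu$ stores
\begin{align}
Y_\nu&=Y_\pi+\ip{G_\pi^k}{v_\nu}
+\big[F_i(w)-F_i(a)-\ip{\nabla F_i(a)}{v_\nu}+\tau_kz_\nu\big],\label{eq:Y}\\
G_\nu^l&=G_\pi^l+\big[\nabla F_i(w)-\nabla F_i(a)+\sigma_{kl}Z_\nu^l\big].
\label{eq:G}
\end{align}
The data are accessed only inside the square brackets.

The gradients $G^k$ enter the loss estimates only at level $k$. Without this
separation, a server could learn the gradient noise from many small moves and
then make one large move along it. The noise $\tau_kz_\nu$ protects the Taylor
remainder, and it also limits what the server learns about $G_\pi^k$.

\subsection{Overall Algorithm}

In round $t$, the client runs Algorithm~\ref{alg:tree}, fills in the new nodes
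by~\eqref{eq:root}--\eqref{eq:G}, and uploads the single number
$\tilde F_{i,t}=Y_{\nu_K}$. This takes at most one evaluation of $F_i$ and
$\nabla F_i$ per round, and $O(K^2d)$ memory.

\begin{theorem}[Accuracy for any model sequence]\label{thm:acc}
Let Assumption~\ref{as:loss} hold, and put $x=1+\E M/M_0$. Then
\[
\E\max_t\err_t\le C\,x^{7/8}\,\frac{\sqrt{M_0\log(2M_0)}}{n\sqrt\rho}.
\]
If there is no feedback, then also
$\max_t\E\,\err_t\le Cx^{3/4}\sqrt{M_0}/(n\sqrt\rho)$.
\end{theorem}

The proof is in Appendix~\ref{app:acc}.

\section{Finding the Optimal Cost of Loss Uploads}\label{sec:opt}

\subsection{Matching Upper and Lower Bounds}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions~\ref{as:loss} and~\ref{as:run}, $\E M\le C(1+V+B)\Lambda$. In
particular, if $V+B\le1$, then DP-LossTree with $M_0=\Lambda$ satisfies
\[
\max_t\E\,\err_t\le\frac{C\sqrt\Lambda}{n\sqrt\rho}\ \text{ without feedback},
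\qquad
\E\max_t\err_t\le\frac{C\sqrt{\Lambda\log(2\Lambda)}}{n\sqrt\rho}
\ \text{ in general}.
\]
\end{theorem}

The analysis in~\cite{fedfdp} assumes strong convexity. For strongly convex $H$,
both bounds can be taken independent of $T$.

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c,C>0$ such that the following hold for
$\rho\le1$.
\begin{enumerate}
\item[(a)] Fix any steps as in Assumption~\ref{as:run} and any $\kappa\le\infty$,
with $\min\{S,\kappa\}\ge C$ and $n\sqrt\rho\ge S$. There is a regular,
$\kappa^{-1}$-strongly convex loss in dimension $O(\log\min\{S,\kappa\})$ with the
following property. Suppose that a protocol starts at $w_0=0$ and satisfies
Assumption~\ref{as:run} with $H=F$ and $V+B\le c$ on all datasets. Suppose also
that its transcript of models and uploads is $\rho$-zCDP for client $i$. Then on
some datasets
\[
\max_t\E\,\err_t\ge c\,\frac{(\log\min\{S,\kappa\})^{1/4}}{n\sqrt\rho}.
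\]
\item[(b)] Let $\eta_t=1$, $T\ge C$ and $n\sqrt\rho\ge T^{1/4}$. There are a
regular $H$ that does not depend on the client's data, a start $w_0$, and a
regular loss with the following property. Along exact gradient descent on $H$,
every $\rho$-zCDP uploader has $\max_t\E\,\err_t\ge cT^{1/4}/(n\sqrt\rho)$ on some
dataset.
\end{enumerate}
\end{theorem}

Part (a) allows any weights. With $p_i=0$ and $V=B=0$, the models do not depend on
client $i$. The bound then applies to every $\rho$-zCDP uploader and matches
Theorem~\ref{thm:upper}. With $p_i>0$, it applies to a client that shares its
budget between gradients and losses in any way. The two theorems are proved in
Appendices~\ref{app:upper} and~\ref{app:lower}.

\subsection{Closing the Loop in FedFair}

In fair training, upload errors bias the gradient, and the bias in turn enters
the error bound. We check that this loop is stable. Let $p_i=1/N$ and
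$0\le\lambda\le1$. Let the losses be regular, convex and nonnegative.

In round $t$, each client uploads its loss by DP-LossTree, with $M_0=\Lambda$
taken from~\eqref{eq:Lambda} for $\kappa=\infty$. The server truncates the uploads
to $[0,1]$ and computes their mean $\tilde F_t$ and variance $\tilde\Psi_t$. For
$t<T$, each client then sends
$\tilde g_{i,t}=\nabla F_i(w_t)+\mathcal N(0,\frac{2T}{n^2\rho_g}I_d)$, where
$\rho_g$ is the gradient budget. With $\eta\le1$ and $S=\eta T$, the server applies
the FedFair weights:
\[
w_{t+1}=\Pi\Big(w_t-\frac\eta{2N}\sum_i
\big(1+\lambda(\tilde F_{i,t}-\tilde F_t)\big)\tilde g_{i,t}\Big).
\]

\begin{corollary}\label{cor:fair}
Let $\beta=\sqrt{\Lambda\log(2\Lambda)}/(n\sqrt\rho)$, and suppose that
$S\le\min\{n\sqrt{N\rho_g/d},\,1/\beta\}$. Then $\E\max_t\err_t\le C\beta$ for
every client, and $\E\max_t|\tilde\Psi_t-\Psi(w_t)|\le C\beta$.
\end{corollary}
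\begin{proof}
Take $H=\frac12(F+\frac\lambda2\Psi)$. Then
$\nabla H=\frac1{2N}\sum_i\omega_i\nabla F_i$, where the weights
$\omega_i=1+\lambda(F_i-F)$ lie in $[0,2]$ and have mean one. So $H$ is a convex
nondecreasing function of $(F_1,\dots,F_N)\in[0,1]^N$, and hence is convex. It is
regular because $\frac1N\sum_i|\omega_i(w)-\omega_i(w')|\le\|w-w'\|$.

Assumption~\ref{as:run} holds with $V\le2S^2d/(Nn^2\rho_g)\le2$ and
$\|b_t\|\le\frac1N\sum_i|\tilde F_{i,t}-F_i(w_t)|\le1$. Thus $B$ is finite, and
Theorems~\ref{thm:acc} and~\ref{thm:upper} give
\[
B\le CS\beta(3+B)^{7/8}\le C(3+B)^{7/8}.
\]
This forces $B\le C$, and the first claim follows. For the second, note that each
partial derivative of the variance on $[0,1]^N$ is at most $2/N$ in absolute
value. \qed
\end{proof}

\section{Privacy Analysis}\label{sec:privacy}

\begin{theorem}[Privacy loss of DP-LossTree]\label{thm:privacy}
Under Assumption~\ref{as:loss} alone, DP-LossTree is $\rho$-zCDP. The protocol of
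Corollary~\ref{cor:fair} is $(\rho+\rho_g)$-zCDP for each client.
\end{theorem}
\begin{proof}
Say that a Gaussian release with sensitivity $s$ and standard deviation $\sigma$
costs $s^2/(2\sigma^2)$. An adaptively chosen sequence of such releases is
$\rho$-zCDP if its total cost is always at most $\rho$~\cite{zcdp,filter}. We apply
this as though every bracket in~\eqref{eq:root}--\eqref{eq:G} were published. The
uploads are a post-processing of the brackets.

At level $k\ge1$ we have $\|v_\nu\|\le4\cdot2^{-k}$. One record has Taylor
remainder at most $\|v_\nu\|^2/2$ in absolute value, and gradient difference at
most $\|v_\nu\|$. The two sensitivities are therefore at most $16\cdot4^{-k}/n$
and $8\cdot2^{-k}/n$. The same bounds hold at the root. A tree has at most $12^k$
nodes at level $k$, so tree $e$ costs at most
\begin{align*}
\sum_{k\ge0}12^k\Big(\frac{128\cdot16^{-k}}{n^2\tau_k^2}
+\sum_{l>k}\frac{32\cdot4^{-k}}{n^2\sigma_{kl}^2}\Big)
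&=\frac{\rho_e}{10^4}\Big(128\sum_{k\ge0}\Big(\frac3{4\theta^2}\Big)^k
+32\sum_{l\ge1}l\theta^{2l}\Big)\\
&\le\frac{128\cdot5+32\cdot270}{10^4}\,\rho_e<\rho_e .
\end{align*}
Comparison with an integral gives $\sum_{e\ge1}\rho_e\le\rho$. In
Corollary~\ref{cor:fair}, each of the $T$ gradient uploads is a further Gaussian
release of cost $\rho_g/T$. \qed
\end{proof}

\section{Limitations and Future Work}\label{sec:limits}

First, the bounds match for the per-round error without feedback. With feedback, or
for the maximum over rounds, a gap of $\sqrt{\log(2\Lambda)}$ in the error
remains. For convex objectives this is $O(\sqrt{\log\log T})$. Our lower bounds
are proved for zCDP, and we do not determine the dependence on $\delta$ under
$(\epsilon,\delta)$-DP.

Second, we assume smooth losses with known bounds. Gradient clipping and local
steps are covered only through the bias $B$, so we make no claim about FedFDP when
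its clipping is persistently active. The constants are large and have not been
optimized, and we report no experiments.

\section{Conclusion}\label{sec:conclusion}

The budget for loss uploads need not grow linearly with the number of rounds. It
is governed by how often the model moves a given distance. For descent on a smooth
convex objective, all $T$ uploads together cost as much as $\Theta(\sqrt{\log T})$
independent ones. Nearly the same cost suffices when the uploads determine the
fairness weights.

\begin{thebibliography}{99}
\bibitem{at} Altschuler, J., Talwar, K.: Privacy of noisy stochastic gradient
descent: More iterations without more privacy loss. In: NeurIPS (2022)
\bibitem{afkt} Asi, H., Feldman, V., Koren, T., Talwar, K.: Private stochastic
convex optimization: Optimal rates in $\ell_1$ geometry. In: ICML (2021)
\bibitem{alm} Azagra, D., Le Gruyer, E., Mudarra, C.: Explicit formulas for
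$C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and
superreflexive spaces. J. Funct. Anal. \textbf{274} (2018)
\bibitem{baillon} Baillon, J.-B.: Un exemple concernant le comportement
asymptotique de la solution du probl\`eme $du/dt+\partial\varphi(u)\ni0$. J. Funct.
Anal. \textbf{28} (1978)
\bibitem{bg} Bansal, N., Gupta, A.: Potential-function proofs for gradient
methods. Theory Comput. \textbf{15} (2019)
\bibitem{bbns} B{\l}asiok, J., Bun, M., Nikolov, A., Steinke, T.: Towards
instance-optimal private query release. In: SODA (2019)
\bibitem{zcdp} Bun, M., Steinke, T.: Concentrated differential privacy:
Simplifications, extensions, and lower bounds. In: TCC (2016)
\bibitem{css} Chan, T.-H.H., Shi, E., Song, D.: Private and continual release of
statistics. ACM Trans. Inf. Syst. Secur. \textbf{14} (2011)
\bibitem{dnpr} Dwork, C., Naor, M., Pitassi, T., Rothblum, G.: Differential
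privacy under continual observation. In: STOC (2010)
\bibitem{filter} Feldman, V., Zrnic, T.: Individual privacy accounting via a
R\'enyi filter. In: NeurIPS (2021)
\bibitem{glot} Ganesh, A., Liu, D., Oh, S., Thakurta, A.: Private (stochastic)
non-convex optimization revisited: Second-order stationary points and excess
risks. In: NeurIPS (2023)
\bibitem{gbr} Gupta, C., Balakrishnan, S., Ramdas, A.: Path length bounds for
gradient descent and flow. J. Mach. Learn. Res. \textbf{22} (2021)
\bibitem{hrw} Hall, R., Rinaldo, A., Wasserman, L.: Differential privacy for
functions and functional data. J. Mach. Learn. Res. \textbf{14} (2013)
\bibitem{hkmms} Hassidim, A., Kaplan, H., Mansour, Y., Matias, Y., Stemmer, U.:
Adversarially robust streaming algorithms via differential privacy. In: NeurIPS
(2020)
\bibitem{hundal} Hundal, H.: An alternating projection that does not converge in
norm. Nonlinear Anal. \textbf{57} (2004)
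\bibitem{qffl} Li, T., Sanjabi, M., Beirami, A., Smith, V.: Fair resource
allocation in federated learning. In: ICLR (2020)
\bibitem{fedfdp} Ling, X., Fu, J., Wang, K., Li, H., Cheng, T., Chen, Z.: FedFDP:
Fairness-aware federated learning with differential privacy. arXiv:2402.16028
(2024)
\bibitem{fedavg} McMahan, B., Moore, E., Ramage, D., Hampson, S., Ag\"uera y
Arcas, B.: Communication-efficient learning of deep networks from decentralized
data. In: AISTATS (2017)
\bibitem{nt} Nikolov, A., Tang, H.: Private online release of adaptive linear
queries. arXiv:2611.05602 (2026)
\bibitem{ntu} Nikolov, A., Tang, H., Ullman, J.: Online matrix factorization,
online private query release, and online discrepancy minimization.
arXiv:2605.08358 (2026)
\bibitem{hdp} Vershynin, R.: High-Dimensional Probability. Cambridge University
Press (2018)
\bibitem{wells} Wells, J.C.: Differentiable functions on Banach spaces with
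Lipschitz derivatives. J. Differential Geom. \textbf{8} (1973)
\bibitem{ztc} Zhang, Q., Tran, H., Cutkosky, A.: Differentially private
online-to-batch for smooth losses. In: NeurIPS (2022)
\end{thebibliography}

\appendix
\section{Appendix}\label{sec:appendix}

Each subsection states its key lemmas, deduces the theorem from them, and then
proves the lemmas.

\subsection{Proof of Theorem~\ref{thm:acc}}\label{app:acc}

Write $\|X\|_{\psi_2}=\inf\{s>0:\E e^{X^2/s^2}\le2\}$. This is a norm, and
$(\E|X|^p)^{1/p}\le C\sqrt p\,\|X\|_{\psi_2}$ for $p\ge1$~\cite[Sect.~2.5]{hdp}.
For any sequence of random variables, independent or not, a union bound gives
\begin{equation}\label{eq:max}
\Big\|\sup_{j\ge1}\frac{|X_j|}{\sqrt{\log(j+1)}}\Big\|_{\psi_2}
\le C\sup_j\|X_j\|_{\psi_2}.
\end{equation}

\subsubsection{Key Lemma}

\begin{lemma}[Masking]\label{lem:mask}
Let $Z\sim\mathcal N(0,I_d)$ and $z_1,\dots,z_m\sim\mathcal N(0,1)$ be
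independent, and let $\tau>0$. Suppose that $\|q_l\|\le1$ and that $q_l$ is a
function of the answers $\ip Z{q_j}+\tau z_j$ for $j<l$. Then
$\|\ip Z{q_l}\|_{\psi_2}\le2+2\sqrt m/\tau$ for every $l\le m$.
\end{lemma}

Assign the Gaussian variables in advance to all possible node positions in all
trees. Put $v_\nu=0$ for a position that is never used. For a level-$k$ position
$\nu$ in tree $e$, with ancestors $\pi_0,\dots,\pi_{k-1}$, define
\[
\varepsilon_\nu=\tau_kz_\nu+\sum_{j<k}\sigma_{jk}\ip{Z_{\pi_j}^k}{v_\nu}.
\]
By~\eqref{eq:root}--\eqref{eq:G}, if $\nu$ has anchor $w$, then $Y_\nu-F_i(w)$ is
the sum of these terms along the path from the root to $\nu$.

Fix a level-$j$ position $\pi$ and a level $k>j$. Condition on all randomness
except $Z_\pi^k$ and the variables $z_\nu$ at the $12^{k-j}$ level-$k$ positions
below $\pi$. These remaining variables affect the uploads, and hence the models
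and the trees, only through the numbers
$\sigma_{jk}\ip{Z_\pi^k}{v_\nu}+\tau_kz_\nu$. Positions are used from left to
right. So each $v_\nu$, and whether $\nu$ is used at all, is determined by these
numbers at earlier positions.

We may therefore apply Lemma~\ref{lem:mask} with $q=v_\nu/r_{k-1}$ and
$\tau=\tau_k/s_{jk}$, where
$s_{jk}=\sigma_{jk}r_{k-1}=400u_e3^{j/2}(2\theta)^{-k}$. Its bound does not depend
on the conditioning. Summing over the ancestors of $\nu$,
\begin{align*}
\|\varepsilon_\nu\|_{\psi_2}
&\le2\tau_k+2\sum_{j<k}\Big(s_{jk}+\frac{s_{jk}^2\,12^{(k-j)/2}}{\tau_k}\Big)\\
&\le Cu_e\Big(\theta^k+\Big(\frac{\sqrt3}{2\theta}\Big)^k
+\Big(\frac{\sqrt3}{2\theta^3}\Big)^k\sum_{j<k}\Big(\frac{\sqrt3}2\Big)^j\Big)
\le Cu_e\theta^k .
\end{align*}
The last step uses $\theta^4>\sqrt3/2$.

Let $X_e=u_e^{-1}\sum_k\max_\nu|\varepsilon_\nu|$, where the maximum is over the
$12^k$ level-$k$ positions of tree $e$. By~\eqref{eq:max},
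$\|X_e\|_{\psi_2}\le C\sum_k\sqrt{k+1}\,\theta^k\le C$. Since $F_i$ is
$1$-Lipschitz, a round served by tree $e$ has
\[
\err_t\le u_eX_e+r_K\le u_MX_e+\frac1{n\sqrt\rho}.
\]

Without feedback, condition on the models. The bound on $X_e$ still holds, and $e$
and $M$ are now fixed. Hence $\E\,\err_t\le C\,\E u_M$. The second claim of the
theorem follows from~\eqref{eq:param} and Jensen's inequality.

In general, let $X^*=\sup_eX_e/\sqrt{\log(e+1)}$ and $y=1+M/M_0$. Then
$\|X^*\|_{\psi_2}\le C$ and $\log(M+1)\le C\log(2M_0)\,y^{1/4}$. Therefore
\[
\max_t\err_t\le\frac{C\sqrt{M_0\log(2M_0)}}{n\sqrt\rho}\,y^{7/8}(1+X^*).
\]
H\"older's inequality bounds $\E[y^{7/8}(1+X^*)]$ by
$(\E y)^{7/8}(\E(1+X^*)^8)^{1/8}\le Cx^{7/8}$. \qed

\subsubsection{Proof of Lemma~\ref{lem:mask}}
Given the first $l$ answers, $Z$ is Gaussian with some mean $\mu_l$ and covariance
$0\preceq\Sigma_l\preceq I$. Gaussian conditioning gives $\mu_0=0$ and
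\[
\mu_l=\mu_{l-1}+h_l\,g_l,\qquad
h_l=\frac{\Sigma_{l-1}q_l}{\sqrt{q_l^\top\Sigma_{l-1}q_l+\tau^2}},\qquad
\|h_l\|\le\frac1\tau ,
\]
where $g_l$ is standard normal given the past. For $s>2\tau^{-2}$, a Gaussian
integral yields
\begin{align*}
\E\big[e^{\|\mu_l\|^2/s}\mid\text{past}\big]
&=\Big(1-\frac{2\|h_l\|^2}s\Big)^{-1/2}
\exp\Big(\frac{\|\mu_{l-1}\|^2}s
+\frac{2\ip{\mu_{l-1}}{h_l}^2}{s(s-2\|h_l\|^2)}\Big)\\
&\le\Big(\frac s{s-2\tau^{-2}}\Big)^{1/2}
\exp\Big(\frac{\|\mu_{l-1}\|^2}{s-2\tau^{-2}}\Big).
\end{align*}
Iterating from $s=4m\tau^{-2}$ gives $\E e^{\tau^2\|\mu_l\|^2/(4m)}\le\sqrt2$ for
$l\le m$. Hence $\|\ip{\mu_{l-1}}{q_l}\|_{\psi_2}\le2\sqrt m/\tau$. Given the past,
$\ip{Z-\mu_{l-1}}{q_l}$ is a centred Gaussian of variance at most one, so its
$\psi_2$ norm is at most $2$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsubsection{Key Lemmas}
In both lemmas, $H$ is regular and convex. An \emph{exact step} at time $t$ is the
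map $x\mapsto\Pi(x-\eta_t\nabla H(x))$.

\begin{lemma}\label{lem:length}
Every path of consecutive exact steps, started at any time and at any point of
$\W$, has length at most $6\Lambda$.
\end{lemma}

For $0<r\le1$, define a \emph{shadow} of the run as follows. Put $x_0=w_0$, and let
$x'_{t+1}$ be the exact step from $x_t$. If $\|w_{t+1}-x'_{t+1}\|\le r/4$, put
$x_{t+1}=x'_{t+1}$. Otherwise \emph{restart} at time $t+1$ by putting
$x_{t+1}=w_{t+1}$.

\begin{lemma}\label{lem:shadow}
Under Assumption~\ref{as:run}, the number $R$ of restarts satisfies
$\E R\le16V/r^2+32B/r$.
\end{lemma}

Suppose first that $H$ is convex. At most $R$ of the intervals $(s_l,t_l]$ counted
by $J(r)$ contain a restart. On each of the others, the shadow moves more than
$r/2$ along one of its $R+1$ exact paths. So $J(r)\le R+12\Lambda(R+1)/r$, and
\begin{equation}\label{eq:J}
\E J(r)\le C(1+V+B)\Lambda\,r^{-3}\qquad(0<r\le1).
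\end{equation}

Now let $H$ be any regular function, and put $\Delta_t=w_{t+1}-w_t$. The projection
satisfies $\eta_t\ip{\nabla H(w_t)+\zeta_t+b_t}{\Delta_t}\le-\|\Delta_t\|^2$.
Smoothness, $\eta_t\le1$ and $\|\Delta_t\|\le2$ then give
\[
\tfrac14\|\Delta_t\|^2\le\eta_t\big(H(w_t)-H(w_{t+1})\big)
+\eta_t^2\|\zeta_t\|^2+2\eta_t\|b_t\|.
\]
The first terms on the right sum to at most $2$, because the steps are
nonincreasing and $|H|\le1$. By Cauchy--Schwarz,
\[
\E J(r)\le r^{-1}\,\E\sum_t\|\Delta_t\|\le r^{-1}\sqrt{T(8+4V+8B)}.
\]
So~\eqref{eq:J} holds in this case too, with $\Lambda=\sqrt T$.

Since $\sum_k12^{-k}r_k^{-3}<\infty$, Lemma~\ref{lem:count} gives the bound on
$\E M$. The error bounds follow from Theorem~\ref{thm:acc}. \qed

\subsubsection{Proof of Lemma~\ref{lem:length}}
We use the usual potential function for gradient descent (see~\cite{bg}) and keep
its decrement. Let $\mu=1/\kappa\in[0,1]$, and index the path $x_t$ from zero.
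Smoothness, strong convexity and the optimality of the projection give, for all
$y\in\W$,
\begin{equation}\label{eq:three}
2\eta_t\big(H(x_{t+1})-H(y)\big)\le(1-\mu\eta_t)\|x_t-y\|^2-\|x_{t+1}-y\|^2 .
\end{equation}
Put $A_0=1$, $\Gamma_t=1+\mu(A_t-1)$ and $A_{t+1}=A_t+\eta_t\Gamma_t$. Then
$\Gamma_{t+1}=(1+\mu\eta_t)\Gamma_t$. For a minimizer $x^*$ of $H$ on $\W$, let
\[
P_t=2A_t\big(H(x_t)-H(x^*)\big)+\Gamma_t\|x_t-x^*\|^2 .
\]
Add $\Gamma_{t+1}$ times~\eqref{eq:three} at $y=x^*$ to $A_t$
times~\eqref{eq:three} at $y=x_t$. This gives
$P_{t+1}\le P_t-A_t\|x_{t+1}-x_t\|^2/\eta_t$. Since $P_0\le8$, Cauchy--Schwarz
bounds the squared length by $8\sum_t\eta_t/A_t$.

From $A_t\ge1+\sum_{s<t}\eta_s$ we get $\sum_t\eta_t/A_t\le2\log(1+S)$. If $\mu>0$,
we also use $A_{t+1}\le2A_t$ and $\Gamma_{t+1}\le2\Gamma_t$ to obtain
\[
\sum_t\frac{\eta_t}{A_t}=\sum_t\frac{A_{t+1}-A_t}{A_t\Gamma_t}
\le4\int_1^\infty\frac{dA}{A\max\{1,\mu A\}}=4(1+\log\kappa).
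\]
So the squared length is at most $32\Lambda^2$. \qed

\subsubsection{Proof of Lemma~\ref{lem:shadow}}
The map $x\mapsto x-\eta_t\nabla H(x)$ is nonexpansive on $\W$, because after
mollification its Jacobian lies between $0$ and $I$. Put
$\delta_t=\|w_t-x_t\|\le r/4$, $D_t=\|w_{t+1}-x'_{t+1}\|$ and
$\beta_t=\eta_t\|b_t\|$. Since $\zeta_t$ is conditionally centred,
\[
\E[D_t^2\mid\mathcal F_t]\le(\delta_t+\beta_t)^2
+\eta_t^2\,\E[\|\zeta_t\|^2\mid\mathcal F_t].
\]
It follows that
\[
\E\big[\min\{D_t^2,r^2/16\}\mid\mathcal F_t\big]
\le\delta_t^2+2r\beta_t+\eta_t^2\,\E[\|\zeta_t\|^2\mid\mathcal F_t].
\]
Indeed, for $\beta_t\le r$ we expand the square, and for $\beta_t>r$ the inequality
is trivial. The minimum on the left equals $\delta_{t+1}^2$, plus $r^2/16$ if there
is a restart. Take expectations and sum over $t$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsubsection{Key Lemmas}

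\begin{lemma}[A convex spiral]\label{lem:spiral}
Let $m\ge2$ and $d=m^2+m+2$. There are a regular convex function $\Phi\ge0$ and
points $y_1,\dots,y_m\in\W$, at mutual distance at least $1/10$, with the following
property. Run gradient descent on $\Phi$ from $0$, with any steps in $(0,1]$ whose
sum is at least $2\cdot5^{m^2}$. Then the iterates stay in $\W$. Each $y_b$ is
within $1/m$ of an iterate reached with accumulated step size at most
$2\cdot5^{m^2}$.
\end{lemma}

\begin{lemma}[A non-convex spiral]\label{lem:nonconvex}
For $T\ge C$ there is a regular $H$ on which $T$ unit gradient steps, from a
suitable start, stay in $\W$ and visit at least $c\sqrt T$ points at mutual
distance at least $1/10$.
\end{lemma}

\paragraph{Hiding one bit at each point.}
Let $y_1,\dots,y_m$ be $1/10$-separated, with $m\ge80$. Fix a smooth
$\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/40]$ and $0$ on
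$[1/20,\infty)$. Put $\varphi_b(w)=\gamma\chi(\|w-y_b\|)$. Choose the absolute
constant $\gamma>0$ so that $\varphi_b$, its gradient and its Hessian have
(operator) norm at most $1/8$. For a record $\xi\in\{0,1\}^m$, let
\[
\psi(w,\xi)=\mathbf 1\{\xi\ne0\}\frac{\|w\|^2}{16}+\sum_b\xi_b\varphi_b(w).
\]
The bumps do not overlap. So $\psi(\cdot,\xi)$ is convex, and its value, gradient
and Hessian have norm at most $1/4$.

Let $k=\lfloor\frac14\sqrt{m/\rho}\rfloor\ge\frac18\sqrt{m/\rho}$. In both parts
below, the hypothesis on $n$ ensures $k\le n$. Draw $\xi$ uniformly, and give client
$i$ exactly $k$ copies of $\xi$. All other records, of all clients, are $0$.

A $\rho$-zCDP mechanism is $k^2\rho$-zCDP for changes of $k$ records~\cite{zcdp}.
So the transcript $\mathcal T$ is within Kullback--Leibler divergence
$k^2\rho\le m/16$ of its law on the all-zero data. Since the bits are independent,
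\[
\sum_bI(\xi_b;\mathcal T)\le I(\xi;\mathcal T)\le m/16 .
\]
Let $\mathrm{TV}_b$ be the total variation distance between the laws of
$\mathcal T$ given $\xi_b=0$ and given $\xi_b=1$. Pinsker's inequality gives
$\mathrm{TV}_b^2\le2I(\xi_b;\mathcal T)$. Hence, on average over $b$, any guess of
$\xi_b$ is wrong with probability at least $(1-8^{-1/2})/2>0.32$.

Now suppose that the loss is $f=f_0+\psi$ for a fixed function $f_0$ of $w$.
Suppose also that there are fixed times $t_b$ such that, for every $\xi$ and $b$,
\begin{equation}\label{eq:visit}
\Pr\big[\|w_{t_b}-y_b\|\le1/40\big]\ge0.9 .
\end{equation}
On this event, if $\xi\ne0$, then
\[
F_i(w_{t_b})=f_0(w_{t_b})+\frac kn\frac{\|w_{t_b}\|^2}{16}+\frac{\gamma k}n\,\xi_b .
\]
So an upload with error below $\gamma k/(2n)$ determines $\xi_b$. On average over
$b$ and $\xi$, the error must therefore be at least $\gamma k/(2n)$ with
probability at least $0.32-0.1-2^{-m}>0.2$. For some $\xi$, this gives
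\begin{equation}\label{eq:lb}
\max_t\E\,\err_t\ge\frac{\gamma k}{10n}\ge\frac{c\sqrt m}{n\sqrt\rho}.
\end{equation}

\paragraph{Part (b).}
Take $f_0=0$ and $m=\lfloor c\sqrt T\rfloor$ of the points from
Lemma~\ref{lem:nonconvex}, with $c\le1$. The event in~\eqref{eq:visit} is certain,
and~\eqref{eq:lb} is the claim.

\paragraph{Part (a).}
Let $U=\min\{S,\kappa\}$, and let $m$ be the largest integer with
$5^{m^2}\le\sqrt U$. For large $U$ we have $m\ge80$ and $m\ge c\sqrt{\log U}$. Take
$\Phi$ and the $y_b$ from Lemma~\ref{lem:spiral}, and put
$f_0=\Phi/2+\|w\|^2/(2\kappa)$. As $\kappa\ge4$, the loss $f=f_0+\psi$ is regular
and $\kappa^{-1}$-strongly convex.

Let $x_t$ be exact descent on $\Phi/2$ from $0$ with steps $\eta_t$. This is descent
on $\Phi$ with steps $\eta_t/2$, and $S\ge4\sqrt U$. So there are fixed times $t_b$
with $\|x_{t_b}-y_b\|\le1/80$ and $\sum_{t<t_b}\eta_t\le4\sqrt U$.

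On $\W$ we have
\[
\|\nabla F-\nabla\Phi/2\|\le\frac1\kappa+\frac kn\le\frac{1+\sqrt m}U .
\]
Up to time $\max_bt_b$, the protocol therefore satisfies Assumption~\ref{as:run}
for the objective $\Phi/2$, with total bias at most $B+4(1+\sqrt m)/\sqrt U$. Apply
Lemma~\ref{lem:shadow} with $r=1/20$. If $V+B$ is below a small absolute constant
and $U$ is large, then with probability at least $0.9$ there is no restart. In that
case the shadow is $x_t$, and $\|w_{t_b}-x_{t_b}\|\le1/80$ for all $b$. This
proves~\eqref{eq:visit}, and~\eqref{eq:lb} completes the proof. \qed

\subsubsection{Proof of Lemma~\ref{lem:spiral}}

\paragraph{Step 1: a polygon.}
Let $\mathbf e_0,\dots,\mathbf e_m,\mathbf e'_1,\dots,\mathbf e'_{m^2+1}$ be
orthonormal, and let $\phi=\pi/(2m)$. Divide $m$ consecutive quarter circles into
$m$ arcs each:
\[
Q_{bm+l}=\cos(l\phi)\,\mathbf e_b+\sin(l\phi)\,\mathbf e_{b+1}
\qquad(0\le b<m,\ 0\le l\le m).
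\]
All chords have length $L=2\sin(\phi/2)\in[1/m,\pi/(2m)]$. For $j=bm+l$ with
$1\le l\le m$, the unit chord is
\[
q_j=(Q_j-Q_{j-1})/L
=-\sin\big((l-\tfrac12)\phi\big)\mathbf e_b
+\cos\big((l-\tfrac12)\phi\big)\mathbf e_{b+1}.
\]
Thus $\ip{q_j}{Q_j}=L/2$, and $\ip{q_j}{Q_k}\ge0$ for $k>j$. It follows that
$\sum_{l=j+1}^k\ip{q_j}{q_l}\ge-1/2$. The unit vectors
$v_j=q_j/2+\sqrt{3/8}\,(\mathbf e'_j+\mathbf e'_{j+1})$ therefore satisfy
\begin{equation}\label{eq:forward}
\sum_{l=j+1}^k\ip{v_j}{v_l}\ge-\frac18+\frac38=\frac14\qquad(k>j).
\end{equation}
Let $s=1/(4m)$, $P_k=s\sum_{j\le k}v_j$ and $y_b=P_{bm}$. Then
\[
\|P_k\|^2\le s^2\Big(\frac1{2L^2}+\frac{3k}2\Big)\le\frac18,\qquad
\|y_b-y_{b'}\|\ge\frac{s\sqrt2}{2L}>\frac1{10}\quad(b\ne b').
\]

\paragraph{Step 2: a convex function that descends along the polygon.}
Put $h_j=s^25^{-j}/4$ and
\[
\ell_j(x)=h_j-s5^{-j}\ip{v_j}{x-P_j},\qquad
h=\max\{h_{m^2},\ell_1,\dots,\ell_{m^2}\}.
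\]
For $k>j$, inequality~\eqref{eq:forward} gives $\ell_j(P_k)\le0\le h_k$. For
$k\le j$,
\[
\ell_j(P_k)\le h_j\big(1+4(j-k)\big)\le h_j5^{j-k}=h_k ,
\]
with equality when $k\in\{j-1,j\}$. So $h=\ell_j$ on the segment $[P_{j-1},P_j]$,
and $-s5^{-j}v_j$ is a subgradient of $h$ at every point of it.

Let $\Phi(x)=\min_y\{h(y)+\frac12\|x-y\|^2\}$ be the Moreau envelope. It is convex
and $(s/5)$-Lipschitz, and its gradient is $1$-Lipschitz. Also $\Phi\ge0$ and
$\Phi(0)\le s^2/4$, so $\Phi$ is regular on $\W$. A unit gradient step on $\Phi$
sends $x$ to the unique $x^+$ with $x-x^+\in\partial h(x^+)$. Starting from $P_0=0$,
unit steps therefore cross the $j$th segment in exactly $5^j$ steps. They stop at
$P_{m^2}$, which minimizes $h$, after at most $2\cdot5^{m^2}$ steps.

\paragraph{Step 3: other step sizes.}
Take the unit-step run and any other unprojected run from $0$ with steps in
$(0,1]$. Let $X(\tau)$ and $X'(\tau)$ be their linear interpolations, parametrized
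by accumulated step size. Let $g$ and $g'$ be the gradients at the most recent
iterates. These iterates are within $\|g\|$ of $X$ and within $\|g'\|$ of $X'$.
Monotonicity of $\nabla\Phi$ gives
\[
\frac{d}{d\tau}\,\frac12\|X-X'\|^2=-\ip{g-g'}{X-X'}
\le(\|g\|+\|g'\|)^2\le2\|g\|^2+2\|g'\|^2 .
\]
By the descent inequality, $\int\|g\|^2d\tau$ and $\int\|g'\|^2d\tau$ are each at
most $2\Phi(0)\le s^2/2$. Hence $\|X-X'\|\le2s$ throughout, and the second run stays
in $\W$. When $X(\tau)=y_b$, its most recent iterate is within $2s+s/5<1/m$ of
$y_b$. \qed

\subsubsection{Proof of Lemma~\ref{lem:nonconvex}}
We use the dimension-free Whitney extension theorem~\cite{wells,alm}. It applies to
values $H_t$ and vectors $g_t$, given at points $x_t$ of a Hilbert space, such that
for all $t,t'$,
\[
\|g_t-g_{t'}\|\le A\|x_t-x_{t'}\|,\qquad
|H_{t'}-H_t-\ip{g_t}{x_{t'}-x_t}|\le A\|x_t-x_{t'}\|^2 .
\]
It provides a function $H$ with $CA$-Lipschitz gradient, $H(x_t)=H_t$ and
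$\nabla H(x_t)=g_t$.

Let $\Gamma$ be a curve in a Hilbert space with
$\ip{\Gamma(a)}{\Gamma(a')}=e^{-(a-a')^2/2}$. Then $\|\Gamma\|=\|\Gamma'\|=1$ and
$\|\Gamma''\|=\sqrt3$. For a small absolute constant $\epsilon\le1$, put
$s=\epsilon/\sqrt T$ and
\[
x_t=\Gamma(ts),\qquad g_t=x_t-x_{t+1},\qquad H_t=-t\|g_0\|^2 .
\]
We use $0\le t\le T$ and work in the span of $x_0,\dots,x_{T+1}$. With
$z=\min\{s|t-t'|,1\}$, we have $\|x_t-x_{t'}\|\ge z/2$ and
$\|g_t-g_{t'}\|\le2sz$. All the $g_l$ have the same norm, so
\[
|H_{t'}-H_t-\ip{g_t}{x_{t'}-x_t}|
=\frac12\sum_{l=\min\{t,t'\}}^{\max\{t,t'\}-1}\|g_t-g_l\|^2
\le2Ts^2z^2=2\epsilon^2z^2 .
\]
The extension theorem thus applies with $A=8\epsilon$. Since $H(x_0)=0$ and
$\|g_0\|\le\epsilon$, the extension is regular on $\W$ when $\epsilon$ is small.
Unit gradient steps from $x_0$ produce $x_1,\dots,x_T$. Taking every
$\lceil1/s\rceil$th iterate gives at least $\epsilon\sqrt T/2$ points at mutual
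distance at least $1/2$. \qed

\section{Related Work}\label{sec:related}

The question comes from FedFDP~\cite{fedfdp}, which accounts for loss uploads by
composition. Altschuler and Talwar~\cite{at} show that the privacy loss of noisy
gradient descent on convex problems can stop growing with $T$. Their result needs
the intermediate models to be hidden, whereas here every model and every loss is
published. Hall et al.~\cite{hrw} release a whole function under a sensitivity
bound in a reproducing kernel Hilbert space, which we do not assume.

Each loss upload is a linear query. Nikolov, Tang and Ullman~\cite{ntu} answer
online queries with error within polylogarithmic factors of the offline
factorization bound, and Nikolov and Tang~\cite{nt} study adaptively chosen queries.
These works concern general query sets. We are not aware of earlier bounds on the
optimal error for the queries produced by a training run. In the convex case that
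error grows only like $(\log T)^{1/4}$, so it cannot be identified by a method that
loses a logarithmic factor.

Our mechanism builds on several known ideas. Summing noise along a tree comes from
continual counting~\cite{dnpr,css}, and multiscale decompositions for private
query release appear in~\cite{bbns}. Trees of gradient differences are used for
private optimization in~\cite{afkt,ztc}, and Ganesh et al.~\cite{glot} refresh a
gradient estimate once the iterate has drifted. Using noise to hide an algorithm's
reused randomness from an adaptive adversary is the idea behind~\cite{hkmms}.

Gupta et al.~\cite{gbr} study the length of gradient paths and obtain the order
$\sqrt{\log\kappa}$ for quadratics. Lemma~\ref{lem:length} is a bound of that type,
and we use it only as a tool. Length alone does not yield our lower bound, which
needs mutually distant points. Lemma~\ref{lem:spiral} supplies them. It is a
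finite, quantitative counterpart of Baillon's convex gradient flow that fails to
converge in norm~\cite{baillon}, and it borrows the chain of quarter circles from
Hundal~\cite{hundal}.

\end{document}
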